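# The extrapolation horizon in nonparametric Berkson regression with normal measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under normal Berkson error with known variance σ², a design on a bounded interval identifies the regression function on the whole real line. We ask how far from the design it can be estimated from n observations. For bounded functions with bounded derivatives up to some order β ≥ 1, and designs that fill the interval, we find a sharp threshold. Up to it, uniformly consistent estimation is possible. Beyond it, no estimator improves asymptotically on the constant zero in worst-case mean squared error. The threshold depends on the error in the response. It equals σ(2 log n/log log n)^{1/2} for normal and similarly smooth centred response errors of finite variance. It equals σ(log n)^{1/2} if the response error is absent, or is ordinary smooth with known law. In the latter cases we also find the minimax rate of uniform convergence on intervals whose length is of that order and which stay inside the threshold.

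*AMS subject classification:* 62G08

*Keywords:* Berkson error; Extrapolation; Hermite functions; Minimax lower bounds; Moment problems

## 1. Introduction

Measurement error in the covariates is usually an obstacle to nonparametric regression. In the model of Berkson [1] it is also a source of information. One observes $(X_j,Y_j)$, $j=1,\dots,n$, with

$$Y_j=g(X_j+\delta_j)+\varepsilon_j, \tag{1}$$

where all $X_j,\delta_j,\varepsilon_j$ are independent. The responses therefore depend on values of $g$ at points which the design never visits. Throughout, the $\delta_j$ are $N(0,\sigma^2)$ with known $\sigma>0$, and the $X_j$ lie in a fixed compact interval $J$.

Delaigle et al. [2] estimate $g$ by deconvolving the conditional mean, which requires a wide design; see also [3,4]. Schennach [5] uses an instrument instead. Meister [6] observed that under normal Berkson error the conditional mean is entire, so that a bounded design identifies $g$ everywhere. His Hermite series estimator attains the rate $(\log n/\log\log n)^{-\beta}$ for $\beta$-smooth functions, under a squared loss with Gaussian weight and hence on each fixed interval. Such a loss does not show how much of the line is accessible from a given sample.

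In this note we determine that part of the line. For an integer $\beta\ge1$ and constants $M,L>0$, let

$$\mathcal G=\{g\in C^\beta(\mathbb R):\ \|g\|_\infty\le M,\ \|g^{(j)}\|_\infty\le L \text{ for } 1\le j\le\beta\},$$

$$r_n(x)=\inf_{\hat g}\sup_{g\in\mathcal G}E|\hat g(x)-g(x)|^2 .$$

The estimator zero gives $r_n(x)\le M^2$. We call a sequence $H_n\to\infty$ a *horizon* if, for every $\gamma\in(0,1)$,

$$\inf_{\hat g}\sup_{g\in\mathcal G}E\sup_{|x|\le(1-\gamma)H_n}|\hat g(x)-g(x)|^2\to0
\quad\text{and}\quad \inf_{|x|\ge(1+\gamma)H_n}r_n(x)\to M^2 .$$

The latent covariates $X_j+\delta_j$ reach out to about $\sigma\sqrt{2\log n}$, which suggests a candidate. That candidate is always too large, and the true horizon depends on the *response* error. Put

$$K_n=\log n/\log\log n .$$

For designs that fill $J$, we prove the following.

* If the $\varepsilon_j$ are normal, or are centred with finite variance and a sufficiently smooth density, the horizon is $\sigma\sqrt{2K_n}$. In particular, there are two functions in $\mathcal G$, one close to $M$ and the other close to $-M$ everywhere beyond $(1+\gamma)\sigma\sqrt{2K_n}$, which no test can tell apart. Yet $n^{1-o(1)}$ latent covariates fall into that region.
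* If the $\varepsilon_j$ vanish, or have a known law whose characteristic function has no zeros and decays slowly enough, the horizon is $\sigma\sqrt{\log n}$. This covers Laplace and gamma errors. For centred errors of finite positive variance, no linear estimator gets past the first horizon.

Our conditions for the two cases lie on either side of the decay $\exp(-\log^2|t|)$ of the characteristic function.

The reason for the difference is as follows. The data determine about $K_n$ Hermite coefficients of $g$. The corresponding test functions are concentrated on $|x|\le\sigma\sqrt{2K_n}$. With rough response errors, the data also determine Hermite coefficients of very good approximations to the indicators of the sets $\{g>y\}$. On the relevant range, $g$ crosses a typical level only $O(\sqrt{\log n})$ times. This is far fewer than $K_n$, so these coefficients locate the level sets.

To our knowledge, model (1) has not been studied at points that recede from a fixed design. Higher conditional moments are used in parametric Berkson models by Wang [7]. Shen and Meinshausen [8] show that fitting the whole conditional law permits extrapolation of monotone functions, over a range governed by the support of the covariate noise. Stable extrapolation of analytic functions by least squares polynomials is studied in [9,10]. Our first step is of that kind, but $g$ itself is not analytic.

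Several tools are borrowed. Hermite expansions in Gaussian deconvolution appear in [11,6]. That a set with few boundary points is determined by few moments goes back to Markov; see [12]. One step of Lemma 3 is a version of the inequalities of Kovrijkine [13] and Beauchard et al. [14]. In Theorem 4(b) we move the points of a level set along a differential equation that preserves Gaussian moments, a device used by Damian et al. [15] for single-index models.

Section 2 defines two estimators. Section 3 contains the results, and Section 4 the proofs.

## 2. Methodology

In the constructions, lemmas and proofs we take $\sigma=1$ and $J=[-\ell,\ell]$. This is achieved by an affine change of the covariate, which alters only the derivative bounds and shifts $x/\sigma$ by a constant. The theorems are stated for general $\sigma$ and $J$.

Let $\varphi$ be the standard normal density. Its orthonormal polynomials $h_k$ are given by

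$$\sum_{k\ge0}h_k(u)\frac{z^k}{\sqrt{k!}}=\exp(zu-z^2/2). \tag{2}$$

Write $c_k(f)=\int fh_k\varphi$ and $\|f\|_\varphi^2=\int|f|^2\varphi$. For bounded $f$ we have $|c_k(f)|\le\|f\|_\infty$ and

$$\int f(u)\varphi(u-x)\,du=\sum_{k\ge0}c_k(f)\frac{x^k}{\sqrt{k!}}. \tag{3}$$

Given real or complex numbers $Z=(Z_1,\dots,Z_n)$, let $\hat P$ be the least squares polynomial of degree at most $\lceil\log n\rceil$ fitted to the points $(X_j,Z_j)$. In view of (3), we put

$$\hat c_k[Z]=\hat P^{(k)}(0)/\sqrt{k!}.$$

Our first estimator uses only the conditional mean. The Hermite functions $\psi_k(u)=\pi^{-1/4}h_k(\sqrt2u)e^{-u^2/2}$ form an orthonormal basis of $L_2(\mathbb R)$. The first $K+1$ of them span

$$\mathcal E_K=\{P\varphi:\ P \text{ a polynomial of degree at most } K\}.$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ which is supported in $[-1,1]$ and equals one near zero. For $\omega>0$, define

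$$\xi_x(u)=\frac1{2\pi}\int\chi(t/\omega)\exp\{it(u-x)-(u-x)^2/2\}\,dt .$$

Let $P_x\varphi$ be the orthogonal projection of $\xi_x$ onto $\mathcal E_K$. We define $\hat g_1(x)$ as

$$\sum_{k=0}^Kc_k(P_x)\,\hat c_k[Y], \tag{4}$$

truncated to $[-M,M]$.

Our second estimator uses the whole conditional law. Suppose that the $\varepsilon_j$ have a common, known, non-vanishing characteristic function $f_\varepsilon^{ft}$. For $T>0$, put

$$\Gamma(g)^2=\sum_{k=0}^K\int_{-T}^T\Big|\hat c_k\big[e^{itY}/f_\varepsilon^{ft}(t)\big]-c_k(e^{itg})\Big|^2dt .$$

Fix a sequence in $\mathcal G$ which is dense for locally uniform convergence. Let $\hat g_2$ be its first member satisfying

$$\Gamma(\hat g_2)\le\inf_{g\in\mathcal G}\Gamma(g)+1/n. \tag{5}$$

The parameters $K,\omega,T$ are specified below.

## 3. Asymptotics

**Condition D.** Either the $X_j\in J$ are fixed and every subinterval of $J$ of length $C_D\log n/n$ contains one of them, or they are i.i.d. with a density on $J$ which is bounded away from zero.

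We consider three conditions on the response errors, each with some constant $C_\varepsilon\ge1$.

**Condition V.** $E\varepsilon_j=0$ and $E\varepsilon_j^2\le C_\varepsilon$.

**Condition S.** The $\varepsilon_j$ have a common smooth density with $\|f_\varepsilon^{(m)}\|_1\le\exp(C_\varepsilon m^q)$ for all $m\ge1$ and some $q\in(1,2)$.

**Condition R.** The $\varepsilon_j$ have a common known law with $|f_\varepsilon^{ft}(t)|\ge\exp\{-C_\varepsilon\log^p(2+|t|)\}$ for all $t$ and some $p\in[1,2)$.

Condition V is the assumption made in [6]. Normal, logistic and Student densities satisfy Condition S. That condition forces $f_\varepsilon^{ft}(t)=O(\exp\{-c\log^{q/(q-1)}|t|\})$ for some $c>0$, where $q/(q-1)>2$. Condition R holds with $p=1$ if $\varepsilon_j=0$, and whenever $|f^{ft}_\varepsilon(t)|\ge c(1+|t|)^{-\alpha}$, which is the ordinary smooth case.

Both estimators rest on the following bound.

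**Lemma 1.** *Assume the fixed design alternative of Condition D, and fix $\kappa>0$. Let the $Z_j$ be independent with $EZ_j=\int f(u)\varphi(u-X_j)\,du$ and $\|f\|_\infty^2+\operatorname{var}Z_j\le V$. Then*

$$\max_{k\le\kappa K_n}E|\hat c_k[Z]-c_k(f)|^2\le Vn^{\kappa-1+o(1)},$$

*where the $o(1)$ depends only on $\kappa$, $\ell$ and $C_D$.*

Our first theorem shows that, over $\mathcal G$, the rate of [6] holds uniformly on a growing interval.

**Theorem 1.** *Assume Conditions D and V, and let $\gamma\in(0,1)$. Choose $K=\lfloor(1-\gamma/2)K_n\rfloor$ and $\omega=\sqrt{\gamma K_n/2}$. Then*

$$\sup_{g\in\mathcal G}E\sup_{|x|\le(1-\gamma)\sigma\sqrt{2K_n}}|\hat g_1(x)-g(x)|^2=O(K_n^{-\beta}).$$

For lower bounds it is not enough to match conditional means, since an estimator may use any feature of the data. We call two sequences of functions $g_+,g_-$ *indistinguishable* if the total variation distance between the corresponding laws of the sample tends to zero. For Borel sets $B$, write $Q_{j,B}(y)=\mathbb P(y+\varepsilon_j\in B)$.

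**Lemma 2.** *Let all $X_j$ lie in $J$, and let $K=\lceil\kappa K_n\rceil$ with $\kappa>1$. Suppose that*

$$|c_k(Q_{j,B}\circ g_+)-c_k(Q_{j,B}\circ g_-)|\le2n^{-2}$$

*for all $j$, all $B$ and all $k\le K$. Then $g_+$ and $g_-$ are indistinguishable.*

The main construction matches the Hermite coefficients of very many powers of two functions.

**Lemma 3.** *Fix $A\in(0,M)$ and $\gamma>0$. Let $N=N(K)\ge K$ be integers with $\log N=o(\sqrt K/\log K)$. For all large $K$ there are $g_+,g_-\in\mathcal G$ such that $g_\pm(u)=\pm A$ for $|u|\ge(1+\gamma)\sqrt{2K}$ and*

$$c_k(g_+^m)=c_k(g_-^m)\qquad\text{for all } k\le K,\ m\le N .$$

**Theorem 2.** *Assume Conditions D and S, and fix $A\in(0,M)$ and $\gamma>0$. There are indistinguishable $g_+,g_-\in\mathcal G$, depending on $n$, such that $g_\pm(x)=\pm A$ for all $|x|\ge(1+\gamma)\sigma\sqrt{2K_n}$ and all large $n$. Consequently,*

$$\inf_{|x|\ge(1+\gamma)\sigma\sqrt{2K_n}}r_n(x)\to M^2 .$$

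Thus the horizon is $\sigma\sqrt{2K_n}$ under Conditions D, V and S, whether or not the law of the $\varepsilon_j$ is known. It is also the horizon if the worst case is taken over all errors satisfying Condition V.

Theorem 2 has a further consequence. Consider a linear estimator $\sum_jw_jY_j$ whose weights depend on $x$ and the design. Its mean squared error depends on the law of the $\varepsilon_j$ only through the first two moments. Hence the conclusion on $r_n$ holds, among linear estimators, for *all* i.i.d. centred errors of finite positive variance.

Under Condition R, nonlinear estimators reach further. For $\kappa>0$ we choose

$$K=\lfloor\kappa K_n\rfloor,\qquad \log(2+T)=(\kappa\log n/C_\varepsilon)^{1/p}, \tag{6}$$

and put

$$d(g,\tilde g)^2=\sum_{k=0}^K\int_{-T}^T|c_k(e^{itg})-c_k(e^{it\tilde g})|^2dt .$$

**Lemma 4.** *Let $p\in[1,2)$ and $0<\kappa\le1/(\beta+1)$, and choose $K,T$ by (6). There is a constant $C_1\ge1$ such that the following holds for all large $n$, with*

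$$\eta=C_1\big(\sqrt{\log n}\,\log\log n/\log T\big)^\beta .$$

*If $g,\tilde g\in\mathcal G$ and $|g(x)-\tilde g(x)|\ge\eta$ at some $|x|\le\sqrt{\log n}$, then $d(g,\tilde g)\ge n^{-\kappa(\beta+1)}\varphi(x)$.*

**Theorem 3.** *Assume Conditions D and R, and let $\gamma\in(0,1)$. Choose $K,T$ by (6) with $\kappa=\gamma/(4\beta+12)$. Then*

$$\sup_{g\in\mathcal G}E\sup_{|x|\le(1-\gamma)\sigma\sqrt{\log n}}|\hat g_2(x)-g(x)|^2=O\Big(\Big\{\frac{(\log\log n)^2}{(\log n)^{2/p-1}}\Big\}^\beta\Big).$$

The last theorem shows that this range cannot be extended, and that the rate cannot be improved when $p=1$.

**Theorem 4.** *Assume Condition D. Let the $\varepsilon_j$ have arbitrary known laws, possibly degenerate.*

*(a) There is a constant $C$ such that $\inf_{|x|\ge\sigma\sqrt{\log n}+C}r_n(x)\to M^2$.*

*(b) If $|x_n|\asymp\sqrt{\log n}$, then $r_n(x_n)\ge c\,\{(\log\log n)^2/\log n\}^\beta$ for some $c>0$ and all large $n$.*

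Hence the horizon is $\sigma\sqrt{\log n}$ under Conditions D and R. For absent or known ordinary smooth response errors, the minimax squared uniform risk on $|x|\le(1-\gamma)\sigma\sqrt{\log n}$ has the exact order $\{(\log\log n)^2/\log n\}^\beta$.

We do not treat the borderline decay $\exp(-\log^2|t|)$. Nor do we claim optimality of the rate in Theorem 1, or in Theorem 3 for $p>1$. The estimator $\hat g_2$ is not intended as a practical algorithm. The ratio of the two horizons grows only like $\sqrt{\log\log n}$, so we do not attempt to display it by simulation.

## 4. Proofs

Below, $C$ and $c$ are generic positive constants, and $n$ or $K$ is assumed large.

A random design satisfies the fixed design alternative of Condition D with probability $1-O(1/n)$ if $C_D$ is large. This follows from a union bound over a partition of $J$. Both estimators are bounded by $M$, so it suffices to prove the upper bounds for fixed designs. The lower bounds hold uniformly over all configurations in $J$, with functions $g_\pm$ that do not depend on the configuration. They therefore cover random designs too.

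We use two elementary facts. Cauchy's estimate applied to (2) on $|z|=\sqrt k$ gives

$$|h_k(u)|\le\exp(k/2+\sqrt k\,|u|),\qquad u\in\mathbb R. \tag{7}$$

If the sample laws under $g_+,g_-\in\mathcal G$ have total variation distance $\tau$, then the usual two-point argument gives

$$r_n(x)\ge\tfrac14|g_+(x)-g_-(x)|^2(1-\tau). \tag{8}$$

**Proof of Lemma 1.** Let $m=\lceil\log n\rceil$. Let $P$ be a real polynomial of degree at most $m$, with maximum modulus $\|P\|_J$ on $J$. By Markov's inequality, $|P'|\le m^2\|P\|_J/\ell$ on $J$. Hence $|P|\ge\|P\|_J/2$ on a subinterval of length $\ell/(2m^2)$, which contains at least $cn/\log^3n$ design points. Therefore

$$\|P\|_J^2\le Cn^{-1}\log^3n\sum_jP(X_j)^2 .$$

Bernstein's bound on ellipses gives $|P(z)|\le\|P\|_Je^{m|z|/\ell}$ for complex $z$. Cauchy's estimate then yields $|P^{(k)}(0)|\le(em/\ell)^k\|P\|_J$.

Write $\hat c_k[Z]=\sum_jw_{kj}Z_j$. The vector $(w_{kj})_j$ represents the functional $P\mapsto P^{(k)}(0)/\sqrt{k!}$ on the space of vectors $(P(X_j))_j$. Consequently,

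$$\sum_jw_{kj}^2\le Cn^{-1}\log^3n\,\frac{(em/\ell)^{2k}}{k!}\le n^{\kappa-1+o(1)},\qquad k\le\kappa K_n .$$

The last step uses that the middle expression increases in $k$ on this range, together with Stirling's formula. This bounds the variance.

The least squares fit reproduces the terms of (3) of degree at most $m$. On $J$, the remaining terms sum to at most $\sqrt V\sum_{k>m}\ell^k/\sqrt{k!}\le\sqrt{V/n}$ in modulus. By the Cauchy–Schwarz inequality, the squared bias is at most $V\sum_jw_{kj}^2$. ∎

**Proof of Theorem 1.** Let $|x|\le(1-\gamma)\sqrt{2K_n}$. The inverse Fourier transform of $\chi$ is a Schwartz function with integral one, and all its other moments vanish. The function $u\mapsto g(u)e^{-(u-x)^2/2}$ has a uniformly bounded derivative of order $\beta$. Taylor's formula therefore gives

$$\int\xi_xg=g(x)+O(\omega^{-\beta}).$$

Apply (2) with $\sqrt2u$ in place of $u$ and with $z=(x+it)/\sqrt2$. It shows that the coefficient of $\psi_k$ in $\exp\{it(u-x)-(u-x)^2/2\}$ has modulus

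$$\pi^{1/4}(e^{-\mu}\mu^k/k!)^{1/2},\qquad \mu=(x^2+t^2)/2 .$$

For $|t|\le\omega$ we have $\mu\le(1-3\gamma/4)K_n$. Thus $\mu/k$ is bounded away from one for $k>K$. It follows that $|\int\xi_x\psi_k|\le\omega$ for all $k$, and $|\int\xi_x\psi_k|\le\omega e^{-ck}$ for $k>K$.

Since $\int u^2\psi_k^2=k+1/2$, we have $\|\psi_k\|_1\le C\sqrt{k+1}$. Hence $\|\xi_x-P_x\varphi\|_1\le e^{-cK}$, and

$$\sum_{k\le K}c_k(P_x)c_k(g)=\int gP_x\varphi=g(x)+O(K_n^{-\beta/2})$$

uniformly in $x$ and $g$.

By (7), $\|h_k(\sqrt2\,\cdot)\|_\varphi\le C^{k+1}$, so that $\|P_x\|_\varphi\le C^K$. Lemma 1 now gives

$$E\sup_x\Big|\sum_{k\le K}c_k(P_x)\{\hat c_k[Y]-c_k(g)\}\Big|^2\le C^Kn^{-\gamma/2+o(1)}=n^{-\gamma/2+o(1)} .$$

Truncation does not increase the error. ∎

**Proof of Lemma 2.** Fix $j$ and put $x=X_j$. Let $\Pi_\pm$ be the law of $Y_j$ under $g_\pm$. Splitting (3) after the term $k=K$ gives

$$\Pi_+-\Pi_-=\nu+\nu_+-\nu_- .$$

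By assumption, the signed measure $\nu$ has variation norm $\|\nu\|=O(n^{-2})$. With $U\sim N(x,1)$, the remainders are

$$\nu_\pm(B)=E\big[\rho(U)\mathbf 1\{g_\pm(U)+\varepsilon_j\in B\}\big],\qquad
\rho(u)=\frac{\varphi(u)}{\varphi(u-x)}\sum_{k>K}h_k(u)\frac{x^k}{\sqrt{k!}} .$$

Thus $d\nu_\pm/d\Pi_\pm$ is a conditional expectation of $\rho(U)$. By (7), the norm of $h_k$ in $L_4(\varphi)$ is at most $C^k$ for $k\ge1$. The Jensen, Cauchy–Schwarz and Minkowski inequalities give

$$\int\Big(\frac{d\nu_\pm}{d\Pi_\pm}\Big)^2d\Pi_\pm\le E\rho(U)^2\le C\Big(\sum_{k>K}\frac{C^k}{\sqrt{k!}}\Big)^2=n^{-\kappa+o(1)} .$$

Let $D$ and $D'$ be the densities of $\Pi_+-\Pi_-$ and $\nu_+-\nu_-$ with respect to $\Pi=\Pi_++\Pi_-$. Then $|D|\le1$ and $\int D'^2d\Pi\le n^{-\kappa+o(1)}$. Moreover,

$$\int D^2d\Pi\le\|\nu\|+\int DD'\,d\Pi\le\|\nu\|+\tfrac12\int D^2d\Pi+\tfrac12\int D'^2d\Pi .$$

Hence $\int D^2d\Pi=o(1/n)$, uniformly in $j$. This integral dominates the squared Hellinger distance between $\Pi_+$ and $\Pi_-$, which is subadditive over products. ∎

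**Proof of Lemma 3.** Put $R_1=(1+\gamma/2)\sqrt{2K}$ and $R_2=(1+\gamma)\sqrt{2K}$. Note that every fixed power of $N$ is $e^{o(K)}$.

*Step 1: bounds for weighted polynomials.* Mehler's formula [16] states that, for $s>0$ and real $u,v$,

$$\sum_{k\ge0}e^{-2ks}|\psi_k(u+iv)|^2=\{\pi(1-e^{-4s})\}^{-1/2}\exp(-u^2\tanh s+v^2\coth s).$$

For $f\in\mathcal E_K$, the quantity $|f(u+iv)|^2$ is at most $\|f\|_2^2e^{2Ks}$ times this sum.

First fix $s$ with $(1+\gamma/2)^2\tanh s>s$. We obtain $|f(u)|\le C\|f\|_2e^{-cu^2}$ for $|u|\ge R_1$. Splitting $\int f^2$ at $\pm R_1$ then shows that $\|f\|_2\le CK^{1/4}\|f\|_\infty$. Next, the choice $s=K^{-1/2}$ gives $|f(u+iv)|\le\|f\|_\infty\exp\{C\sqrt K(1+v^2)\}$.

Let $\mathcal F$ be the finite-dimensional real space of functions

$$F(y,u)=\sum_{m=0}^Ny^mf_m(u),\quad f_m\in\mathcal E_K,\qquad\text{with norm}\quad\|F\|=\sup_{|y|\le A,\ u\in\mathbb R}|F(y,u)| .$$

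Let $\Omega$ be the complex $N^{-2}$-neighbourhood of $[-A,A]$. By Bernstein's bound, the maximum on $\Omega$ of a polynomial of degree at most $N$ is at most $C$ times its maximum on $[-A,A]$. So for $y\in\Omega$ and real $u,v$,

$$|F(y,u)|\le C\|F\|,\qquad |F(y,u)|\le e^{-cu^2}\|F\|\quad\text{if } |u|\ge R_1, \tag{9}$$

$$|F(y,u+iv)|\le\exp\{C\sqrt K(1+v^2)\}\|F\| . \tag{10}$$

*Step 2: a graph on which no member of $\mathcal F$ is small.* Define

$$g_0(u)=A\cos(\lambda u)+a\cos(\omega u),\qquad \lambda=\min\{1,L/(2M)\},\quad\omega=N^5,\quad a=\omega^{-\beta-1},$$

and write $F_0(u)=F(g_0(u),u)$. The function $g_0$ maps the strip $|\operatorname{Im}u|\le1/\omega$ into $\Omega$. Hence (10) and Cauchy's estimate give

$$\|F_0^{(j)}\|_\infty\le e^{o(K)}\|F\|,\qquad 0\le j\le\beta . \tag{11}$$

We claim that, uniformly over $F\in\mathcal F$,

$$\int_{-R_1}^{R_1}F_0^2\ge e^{-o(K)}\|F\|^2 . \tag{12}$$

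Assume $\|F\|=1=|F(y_0,u_0)|$ with $|y_0|\le A$. Choose $u_1$ such that $|u_1-u_0|\le\pi/\lambda$ and $A\cos(\lambda u_1)=y_0$. Put $r=a/(A\lambda)$ and

$$\mu(s)=\log\max_{\vartheta\in\mathbb R}\big|F\big(y_0,u_1+r\cosh(s+i\vartheta)\big)\big|,\qquad s\ge0 .$$

By Hadamard's three circles theorem, $\mu$ is convex. Define $s_1$ by $r\cosh s_1=\pi/\lambda$, so that $s_1=O(\log N)$. The closed ellipse with parameter $s_1$ contains $u_0$, whence $\mu(s_1)\ge0$. By (10), $\mu(s_1+1)\le C\sqrt K$. Convexity yields $\mu(0)\ge-Cs_1\sqrt K$.

Thus there is a real $u_2$ with $|u_2-u_1|\le r$ and

$$|F(y_0,u_2)|\ge\theta_K:=\exp(-C\sqrt K\log N).$$

By the choice of $r$, we have $y_0=A\cos(\lambda u_2)+a\tau$ for some $\tau\in[-1,1]$.

Consider $\Phi(u)=F(A\cos(\lambda u)+a\tau,u)$. It satisfies $|\Phi(u_2)|\ge\theta_K$, and it agrees with $F_0$ wherever $\cos(\omega u)=\tau$. By (10), $|\Phi|\le e^{C\sqrt K}$ on the strip $|\operatorname{Im}u|\le N^{-3}$.

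Let $D=\lceil K/\log K\rceil$. Take points $v_1<\dots<v_D$ with spacing $2\pi/\omega$ such that $\cos(\omega v_i)=\tau$ and $v_1\le u_2\le v_2$. Interpolate $\Phi$ at these points by a polynomial of degree less than $D$. By Cauchy's estimate for $\Phi^{(D)}$, the interpolation error at $u_2$ is at most

$$e^{C\sqrt K}(2\pi DN^3/\omega)^D\le e^{C\sqrt K-D}\le\theta_K/2 .$$

Here we used $D\le N$ and $\sqrt K\log N=o(D)$. The $i$th Lagrange basis polynomial has modulus at most $\binom{D-1}{i-1}$ at $u_2$. Therefore

$$\max_i|F_0(v_i)|\ge2^{-D}\theta_K=e^{-o(K)} .$$

By (11), $|F_0|\ge e^{-o(K)}$ on an interval of length $e^{-o(K)}$. By (9), this interval lies in $[-R_1,R_1]$. This proves (12).

*Step 3: exact matching.* Choose a smooth function $\zeta:\mathbb R\to[0,1]$ which equals one on $[-R_1,R_1]$ and vanishes for $|u|\ge R_2$. Since $R_2-R_1\to\infty$, its derivatives of orders $1,\dots,\beta$ may be taken to tend to zero uniformly. Fix a sign. For $G\in\mathcal F$, put

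$$g_G=\zeta\,(g_0+G_0)\pm(1-\zeta)A,\qquad 
\Xi(G)[F]=\int_{\mathbb R}\int_{g_0(u)}^{g_G(u)}F(y,u)\,dy\,du .$$

Then $\Xi$ is a continuous map from $\mathcal F$ to its dual.

Choose $c_1>0$ such that the function $e^{-cu^2}$ in (9) has integral at most $e^{-2c_1K}$ over $|u|\ge R_1$. Let $\|G\|=\rho:=e^{-c_1K}$. All values of $y$ in the inner integral are within $a+C\rho\le N^{-2}/2$ of $[-A,A]$. There, $|\partial_yG|\le CN^2\rho$ by (9) and Cauchy's estimate.

For $|u|\le R_1$, the inner integral with $F=G$ is therefore $G_0(u)^2+O(N^2\rho^3)$. The range $|u|>R_1$ contributes $O(\rho e^{-2c_1K})=O(\rho^3)$ in total. By (12),

$$\Xi(G)[G]\ge e^{-o(K)}\rho^2-CR_1N^2\rho^3>0 .$$

Identify $\mathcal F$ with its dual by any inner product. The linear homotopy from $\Xi$ to the identity has no zero on the sphere $\|G\|=\rho$. By Brouwer's degree theorem, $\Xi(G)=0$ for some $G$ with $\|G\|<\rho$.

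Let $g_\pm=g_G$ for this $G$. Taking $F=y^{m-1}h_k(u)\varphi(u)$ shows that $c_k(g_\pm^m)=c_k(g_0^m)$ for $k\le K$ and $1\le m\le N$. The case $m=0$ is trivial. By (11), $G_0$ and its first $\beta$ derivatives tend to zero uniformly. Hence $\|g_\pm\|_\infty\le A+o(1)$ and $\|g_\pm^{(j)}\|_\infty\le L/2+o(1)$ for $1\le j\le\beta$. Thus $g_\pm\in\mathcal G$, and $g_\pm(u)=\pm A$ for $|u|\ge R_2$. ∎

**Proof of Theorem 2.** Choose $\kappa>1$ and $\gamma'>0$ with $(1+\gamma')\sqrt\kappa<1+\gamma$. Choose $\theta\in(1-1/q,1/2)$, and put

$$K=\lceil\kappa K_n\rceil,\qquad N=\lceil\exp(\log^\theta n)\rceil,\qquad m=\lceil3\log^{1-\theta}n\rceil .$$

Since $\theta<1/2$, Lemma 3 applies with $\gamma'$ and provides $g_\pm$.

By Condition S, every $Q=Q_{j,B}$ satisfies $\|Q^{(m)}\|_\infty\le\exp(C_\varepsilon m^q)$. This is $n^{o(1)}$ because $q(1-\theta)<1$. Jackson's theorem [17, Chapter 4] implies that, for $N\ge2m$, some polynomial of degree at most $N$ approximates $Q$ uniformly on $[-M,M]$ within

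$$(\pi M/N)^m\|Q^{(m)}\|_\infty\le n^{-3+o(1)}\le n^{-2}.$$

The compositions of this polynomial with $g_+$ and with $g_-$ have the same coefficients $c_0,\dots,c_K$. So the hypothesis of Lemma 2 holds, and $g_+,g_-$ are indistinguishable. The statement on $r_n$ follows from (8) on letting $A\uparrow M$. ∎

**Proof of Lemma 4.** We have $\log T\asymp(\log n)^{1/p}$ and $T\le n^\kappa$. In particular, $T$ grows faster than any power of $\log n$. Also $\eta\to0$ and $\eta\ge(\log n)^{-\beta/2}$. By symmetry, assume $g(x)\ge\tilde g(x)+\eta$.

*Step 1: a level which $g$ rarely meets.* Put $\Lambda=3\sqrt{\log n}$. Divide $[-\Lambda,\Lambda]$ into closed cells of equal length between $T^{-1/4}/2$ and $T^{-1/4}$. Call a cell *bad* for a level $y$ if $|g-y|\le T^{-1/2}$ somewhere in it, and *good* otherwise. Let $I=[\tilde g(x)+\eta/3,\tilde g(x)+2\eta/3]$. Let $I'$ be the $T^{-1/2}$-neighbourhood of $I$, which has length at most $\eta$.

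On an interval of length $\eta^{1/\beta}$, the Taylor polynomial $P$ of $g$ of degree $\beta-1$ satisfies $|g-P|\le L\eta$ and $|g'-P'|\le L\eta^{1-1/\beta}$. Either $P$ is constant or it takes each value fewer than $\beta$ times. So on this interval

$$\int|g'|\,\mathbf 1\{g\in I'\}\le L\eta+\beta(1+2L)\eta .$$

The corresponding integral over $[-\Lambda,\Lambda]$ is thus at most $C\Lambda\eta^{1-1/\beta}$.

The set of $y\in I$ for which a given cell is bad has measure at most $2T^{-1/2}+\int_{\rm cell}|g'|\mathbf 1\{g\in I'\}$. There are at most $4\Lambda T^{1/4}$ cells. Summing over them and averaging over $I$, we find a level $y_0\in I$ with at most $C_2\Lambda\eta^{-1/\beta}$ bad cells. Here $C_2$ depends only on $\beta$ and $L$.

*Step 2: a polynomial with the sign of $g-y_0$.* Let $m=\lceil12\log n/\log T\rceil$. Let $u_i$ be the midpoints of the bad cells. The sign of $g-y_0$ is constant on each run of adjacent good cells. We can therefore choose exponents $m_i\in\{m,m+1\}$ and a sign such that

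$$P(u)=\pm\prod_i(u-u_i)^{m_i}$$

has the sign of $g-y_0$ on every good cell. Its degree is at most

$$(m+1)C_2\Lambda\eta^{-1/\beta}\le42\,C_2C_1^{-1/\beta}K_n\le K,$$

provided that $C_1$ is large enough.

Put $W=(2\Lambda)^K=n^{\kappa/2+o(1)}$. Since $|P(u)|\le(|u|+\Lambda)^K$, Minkowski's inequality gives $\|P\|_\varphi\le(\sqrt{2K}+\Lambda)^K\le W$. On bad cells, $|P|\le T^{-m/4}W\le n^{-3}W$. By the Cauchy–Schwarz inequality, $\int_{|u|>\Lambda}|P|\varphi\le n^{-2}W$.

*Step 3: a test functional.* Let $Q$ be the convolution of the indicator of $[y_0,3M]$ with the $N(0,T^{-3/2})$ density. Then $0\le Q\le1$, and

$$|Q(y)-\mathbf 1\{y>y_0\}|\le n^{-2}\qquad\text{if } |y|\le M \text{ and } |y-y_0|\ge T^{-1/2}.$$

Its Fourier transform satisfies $\|Q^{ft}\|_2\le C$ and $\int_{|t|>T}|Q^{ft}|\le n^{-2}$. Consider

$$\Psi=\int\{Q(g(u))-Q(\tilde g(u))\}P(u)\varphi(u)\,du .$$

Fourier inversion, the expansion of $P$ in $h_0,\dots,h_K$ and the Cauchy–Schwarz inequality give

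$$\Psi\le CW\{d(g,\tilde g)+n^{-2}\}. \tag{13}$$

On good cells, $Q(g)$ is within $n^{-2}$ of $\mathbf 1\{P>0\}$, while $0\le Q(\tilde g)\le1$. Hence the integrand of $\Psi$ is at least $-n^{-2}|P|\varphi$ there. With Step 2, this shows that its negative part has integral at most $3n^{-2}W$ over $\mathbb R$.

For $|u-x|\le\eta/(6L)$, the Lipschitz property gives $g(u)\ge y_0+\eta/6$ and $\tilde g(u)\le y_0-\eta/6$. Every cell inside this interval is good. So for $|u-x|\le\eta/(24L)$ we have $Q(g)-Q(\tilde g)\ge1/2$ and

$$P(u)\ge\{\eta/(12L)\}^K\ge n^{-\kappa\beta/2-o(1)} .$$

This smaller interval has normal measure at least $n^{-o(1)}\varphi(x)$. Therefore

$$\Psi\ge n^{-\kappa\beta/2-o(1)}\varphi(x)-3n^{-2}W .$$

Together with (13), this gives $d(g,\tilde g)\ge n^{-\kappa(\beta+1)/2-o(1)}\varphi(x)-Cn^{-2}$. Since $\varphi(x)\ge(2\pi n)^{-1/2}$ and $\kappa(\beta+1)\le1$, the lemma follows. ∎

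**Proof of Theorem 3.** By (6), $|f_\varepsilon^{ft}(t)|\ge n^{-\kappa}$ for $|t|\le T$. Apply Lemma 1 to $Z_j=e^{itY_j}/f_\varepsilon^{ft}(t)$ and $f=e^{itg}$, with $V=1+n^{2\kappa}$. Since $T\le n^\kappa$, the true function $g$ satisfies

$$E\,\Gamma(g)^2\le n^{4\kappa-1+o(1)} .$$

By (5) and the triangle inequality, $d(\hat g_2,g)\le2\Gamma(g)+1/n$.

For $|x|\le(1-\gamma)\sqrt{\log n}$ we have $\varphi(x)^2\ge n^{\gamma-1}/(2\pi)$. Lemma 4 and Markov's inequality now show that

$$\mathbb P\Big(\sup_{|x|\le(1-\gamma)\sqrt{\log n}}|\hat g_2(x)-g(x)|\ge\eta\Big)\le n^{(2\beta+6)\kappa-\gamma+o(1)}=n^{-\gamma/2+o(1)} .$$

The risk is thus at most $\eta^2+4M^2n^{-\gamma/2+o(1)}$, and $\eta^2$ has the stated order. ∎

**Proof of Theorem 4.** By reflection, it suffices to consider positive $x$.

(a) For a large constant $w$, there is a smooth $g_+\in\mathcal G$ which equals $-M$ on $(-\infty,0]$ and $M$ on $[w,\infty)$. For $x>2w$, put $g_-(u)=g_+(\min\{u,x-u\})$. Then $g_-\in\mathcal G$ and $g_\pm(x)=\pm M$.

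Let $U\sim N(X_j,1)$. Let $V_+$ and $V_-$ be the truncations to $[0,w]$ of $U$ and of $\min\{U,x-U\}$. Then $g_\pm(U)=g_+(V_\pm)$.

Take as reference measure the sum of Lebesgue measure on $(0,w)$ and the unit masses at $0$ and $w$. The density of $V_+$ is bounded below by a positive constant. That of $V_-$ differs from it by $\mathbb P(U\ge x)$ at $0$, by $\varphi(x-v-X_j)$ at $v\in(0,w)$, and by $-\mathbb P(U>x-w)$ at $w$.

For $x\ge\sqrt{\log n}+w+\ell+1$, the $\chi^2$-divergence between the two laws is therefore at most

$$C\exp\{-(x-w-\ell)^2\}=o(1/n),$$

uniformly in $x$ and $j$. Applying $g_+$ and adding $\varepsilon_j$ cannot increase it. The claim follows from (8).

(b) Put $x=x_n$, $K=\lceil2K_n\rceil$ and $\omega=2K/x$, so that $\omega\to\infty$. Let $\varphi_\omega(v)=\varphi(v/\omega)$. We construct functions $\tau_j(t,z)$, $0\le j\le K$. With the notation $v_j=j+t+\tau_j$ and $v_*=2K+t+z$, they solve

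$$\frac{\partial\tau_j}{\partial z}=-\frac{\varphi_\omega(v_*)}{\varphi_\omega(v_j)}\prod_{i\ne j}\frac{v_*-v_i}{v_j-v_i},\qquad\tau_j(t,0)=0 .$$

The right-hand side is holomorphic for complex $|t|,|z|<1$ and $|\tau_i|<1/4$. On this domain, the product has modulus at most $(6K)^K/\{j!(K-j)!\}\le(12e)^K$. The ratio of weights has modulus at most $\exp(-K^2/\omega^2)=\exp(-x^2/4)$. As $K=o(x^2)$, the right-hand side is bounded by $n^{-c}$.

Picard iteration therefore gives a solution which is holomorphic in $|t|,|z|<1$, bounded by $n^{-c}$, and real for real arguments. For every polynomial $P$ of degree at most $K$,

$$\sum_{j=0}^K\int_{j+t}^{v_j}P\varphi_\omega+\int_{2K+t}^{v_*}P\varphi_\omega=0 . \tag{14}$$

Indeed, the left-hand side vanishes at $z=0$, and its derivative in $z$ vanishes by Lagrange's interpolation formula.

Fix a smooth function $\zeta$ supported in $[-1/8,1/8]$ with $|\zeta'|\le1/2$ and $\zeta(0)>0$. For $|t|\le1/4$ and $0\le j\le K$, define

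$$\Theta(j+t)=j+t+\tau_j(t,\zeta(t)),\qquad\Theta(2K+t)=2K+t+\zeta(t).$$

Put $\Theta(v)=v$ elsewhere. By Cauchy's estimates, $\Theta$ is a smooth diffeomorphism of $\mathbb R$ with $\Theta'\ge1/2$. Its derivatives of orders $1,\dots,\beta$ are bounded uniformly in $n$.

Let $s$ be a smooth function with period one and $s(t)=t$ for $|t|\le1/4$. Put

$$g_+(u)=a\,s(\omega u),\qquad g_-(u)=a\,s(\Theta^{-1}(\omega u)),\qquad a=c_2\omega^{-\beta}.$$

Both functions lie in $\mathcal G$ if $c_2$ is small enough. For bounded measurable $Q$ and $\deg P\le K$, substitution gives

$$\omega\int\{Q(g_-(u))-Q(g_+(u))\}P(\omega u)\varphi(u)\,du=\int Q(as(v))\,\frac{d}{dv}\Big\{\int_v^{\Theta(v)}P\varphi_\omega\Big\}dv .$$

The integrand on the right is supported in the intervals $j+[-1/4,1/4]$, $j\in\{0,\dots,K,2K\}$. On each of them, $Q(as(j+t))=Q(at)$. Summing over these intervals and using (14) with $z=\zeta(t)$ shows that the integral vanishes. By Lemma 2, $g_+$ and $g_-$ are indistinguishable.

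Finally, $g_+(x)=0$ and $g_-(x)=at_0$, where $t_0\ne0$ is the solution of $t_0+\zeta(t_0)=0$. Inequality (8) gives

$$r_n(x)\ge ca^2\asymp(x/K)^{2\beta}\asymp\{(\log\log n)^2/\log n\}^\beta .\qquad∎$$
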